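# The Long-Run Cost of Managing a Water Reservoir System over Full-to-Full Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro, Glanzer and Rajaram propose operating a reservoir system so as to minimize the expected shortage cost per cycle, where a cycle ends when all reservoirs are full. We ask how much this objective costs per year, relative to the best long-run policy. We assume i.i.d. yearly net inflows, shared among the reservoirs in fixed proportions, and evaluate costs under that inflow distribution. If the $p$-th root of the shortage cost is convex for some $p>1$, we bound the ratio explicitly. The bound depends only on $p$, the variation of the mean excess inflow, and the inflow share of the slowest-filling reservoirs. It is best possible for a single reservoir. We then let capacities grow in fixed proportions while demand approaches the mean inflow, for any atomless, unbounded inflow with bounded mean excess. For $p$-th power costs, the worst limiting ratio is exactly Hardy's constant $(p/(p-1))^p$, whatever the number of reservoirs. For quadratic costs and demand equal to the mean inflow, the limit is $12/\pi^2$. For costs that are linear in small shortages, the ratio is unbounded.

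**Key words:** Water resource management, stochastic shortest path, long-run average cost, Hardy's constant, heavy traffic

## 1. Introduction

Reservoirs carry water from wet years into dry ones, so any model for operating them must decide how to weigh the distant future. The usual devices are terminal conditions and discount factors. Caro, Glanzer and Rajaram (working paper; henceforth CGR) avoid both. They divide time into cycles that begin and end with all reservoirs full, and they minimize a distributionally robust version of the expected shortage cost per cycle.

A cycle, however, has no fixed length. An operator can make cycles cheap by making them short, and the way to shorten them is to withhold water. Users bear shortages every year, regardless of how years are grouped into cycles. This raises a question: how much more does a cycle-optimal policy cost per year than the best long-run policy? We call this ratio the *price* of the cycle objective.

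The two objectives are known to be related. Stidham and Weber (1989) minimize the cost of emptying a queue and apply their results to average-cost control. A cycle-optimal policy is also the first iterate of the method of Dinkelbach (1967) for minimizing cost per unit time, started at zero. These connections bound the price by the mean cycle length of an average-optimal policy. That bound diverges with capacity when demand equals the mean inflow. We know of no earlier bound that remains finite.

Several of our tools have precedents. Splitting releases by balancing is the classical space rule (see Lund and Guzman 1999), which CGR analyze for their model. We compare splits through an aggregate curve, much as Evans et al. (2018) do for energy storage. Average-cost control of Brownian storage is treated by Bather (1968) and Ata et al. (2005), and the Riccati equation in our quadratic case is of the kind found there. The constant $(p/(p-1))^p$ is that of Hardy's inequality (Hardy et al. 1952, Theorem 327). For $p=2$, the same factor appears in the estimate of a principal eigenvalue by Muckenhoupt (1972). Our proofs use neither inequality.

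Our contributions are as follows:

1. **A Performance Guarantee** (Section 3.1): For costs with a convex $p$-th root, we bound the price for any number of reservoirs with proportional net inflows. The bound covers approximately cycle-optimal policies and is sharp for a single reservoir.
2. **A Universal Constant** (Section 3.2): For large systems with demand near the mean inflow, the worst limiting price under $p$-th power costs is Hardy's constant. This holds for every inflow distribution in a class that includes gamma mixtures. No finite constant exists for costs that are linear in small shortages.
3. **Exact Prices** (Section 3.3): For quadratic costs, we compute the limiting price as a function of a single scaled measure of excess demand.

Section 4 revisits the case study of CGR, and Section 5 concludes. Proofs are in the Electronic Companion (EC).

## 2. Model Formulation

There are $N$ reservoirs serving a yearly demand $D$. Reservoir $i$ has usable capacity $K_i>0$, and $K=\sum_iK_i$. The total net inflows $\Gamma_0,\Gamma_1,\dots$ are i.i.d. copies of $\Gamma\ge0$, with finite mean $\mu$. Reservoir $i$ receives $a_i\Gamma_t$, where $a_i>0$ and $\sum_ia_i=1$. This is the inflow model of CGR when evaporation losses are proportional to the shares $a_i$, which is no restriction for $N=1$.

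Let $d_{t,i}$ be the empty space in reservoir $i$ at the start of year $t$, with $d_0=0$. Before observing $\Gamma_t$, the operator chooses releases $x_t\ge0$ subject to
$$y_{t,i}:=d_{t,i}+x_{t,i}\le K_i,\qquad X_t:=\sum\nolimits_ix_{t,i}\le D .$$
The year costs $c(X_t)$, where $c:[0,D]\to\mathbb R_+$ is continuous. The next state and the spills are
$$d_{t+1,i}=(y_{t,i}-a_i\Gamma_t)^+,\qquad s_{t,i}=(a_i\Gamma_t-y_{t,i})^+,\qquad s_t=\sum\nolimits_is_{t,i}.$$

We call $y_{t,i}/a_i$ the *depth* of reservoir $i$, and denote the largest depth by $m_t$. The system refills in year $t$ exactly when $\Gamma_t\ge m_t$. The *overshoot* is $\omega_t=(\Gamma_t-m_t)^+$, so that $s_{t,i}\ge a_i\omega_t$.

Let $L_{\min}$ and $L_{\max}$ be the smallest and largest of the numbers $K_i/a_i$. The slowest-filling reservoirs form the set $I=\{i:K_i/a_i=L_{\max}\}$, with inflow share $a_I=\sum_{i\in I}a_i$. As in CGR, one year can refill an empty system:

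**Assumption 1.** $\mathbb P(\Gamma>L_{\max})>0$.

### 2.1. Objective functions

A *policy* is any feasible nonanticipative release rule, possibly randomized. A *cycle policy* starts afresh after every refill. With $\tau=\min\{t\ge1:d_t=0\}$, define
$$v(\pi)=\mathbb E\sum_{t<\tau}c(X_t),\qquad W(\pi)=\mathbb E\sum_{t<\tau}s_t,\qquad T(\pi)=\mathbb E\tau,\qquad g(\pi)=\frac{v(\pi)}{T(\pi)} .$$
These are the cost per cycle, the spill per cycle, the cycle length, and the long-run cost per year. Assumption 1 makes them finite and gives $W(\pi)>0$. Taking infima over cycle policies, let
$$v^*=\inf v(\pi),\qquad g^*=\inf g(\pi),\qquad k^*=\inf v(\pi)/W(\pi).$$
No policy of any kind has long-run cost below $g^*$ (Lemma EC.1). The price of $\pi$ is $g(\pi)/g^*$.

In the robust objective $v_\theta(\pi)$ of CGR, nature may alter the inflow distribution at a relative entropy penalty with weight $\theta$. Since nature may also leave it unaltered, $v(\pi)\le v_\theta(\pi)$. All other quantities in this paper refer to the nominal distribution.

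### 2.2. Shortage costs

**DEFINITION 1.** For $p>1$, the cost $c$ is *$p$-convex* if $c^{1/p}$ is convex.

The main example is the *power cost* $c(X)=(D-X)^p$. Put $p'=p/(p-1)$ and $H_p=(p')^p$. The function $\rho\mapsto p(1-\rho)(p'\rho)^{p-1}$ increases from $0$ to $1$ on $[0,1/p']$. For $z\ge1$, define
$$R_p(z)=\rho^{-p},\quad\text{where }\rho\in(0,1/p']\text{ solves }\ p(1-\rho)(p'\rho)^{p-1}=1/z. \tag{1}$$
Then $R_p$ is continuous and increasing, with $R_p(1)=H_p$. For example, $R_2(z)=4\big(z+\sqrt{z^2-z}\big)^2$.

## 3. Model Analysis

### 3.1. Managing a system of arbitrary size

The cycle objective divides the long-run cost by the frequency of refills, which depends on the releases in a complicated way. The long-run spill, in contrast, is affine in the releases, because all water that is not released must eventually spill. We therefore begin with the cost per unit of spill.

**PROPOSITION 1.** *If $c$ is $p$-convex and $k^*>0$, every cycle policy satisfies*
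$$g(\pi)\le R_p\!\left(\frac{v(\pi)}{k^*W(\pi)}\right)g^* .$$

To see the idea, average the releases of $\pi$, with weight $\lambda$, and those of a much cheaper policy. At least a fraction $\lambda$ of the spill remains, while the cost falls to about a fraction $\lambda^p$. Hence $\pi$ was far from minimizing the cost per unit of spill.

Spills at different reservoirs need not occur in the same year, so they need not end a cycle. Balancing addresses this difficulty.

**DEFINITION 2.** A release is *balanced* if $y_{t,i}=\max\{d_{t,i},\min\{K_i,a_ih\}\}$ for all $i$ and some level $h\in[0,L_{\max}]$. A policy is balanced if all its releases are.

**LEMMA 1.** *Fix an inflow path and a feasible release sequence. The same totals $X_t$ can be released in a balanced way. The resulting overshoots $\tilde\omega_t$ and the original spills satisfy, for every $n$,*
$$\sum_{t<n}\tilde\omega_t\ \ge\ \sum_{t<n}\sum_{i\in I}s_{t,i}-K .$$

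It remains to convert overshoots into refills. Let $r(y)=\mathbb E[\Gamma-y\mid\Gamma\ge y]$ be the mean excess inflow. Its infimum $r_{\min}$ and supremum $r_{\max}$ over $[0,L_{\max}]$ are positive and finite by Assumption 1. Define
$$A=\frac{r_{\max}}{a_I\,r_{\min}} .$$

**PROPOSITION 2.** *Let $c$ be $p$-convex and $B\ge1$. Every cycle policy with $v(\pi)\le Bv^*$ satisfies*
$$g(\pi)\le R_p(AB)\,g^* .$$

The constant does not involve the demand. For gamma inflows with shape parameter at least one, $r_{\max}/r_{\min}$ is at most that parameter, however large the reservoirs are. In particular, for one reservoir with exponential inflows and quadratic costs, a cycle-optimal policy has price at most $4$ for every capacity and demand.

The factor $B$ accommodates heuristics and robust policies.

**COROLLARY 1.** *If $c$ is $p$-convex, $v^*>0$ and $v_\theta(\pi)<\infty$, then $g(\pi)\le R_p\big(A\,v_\theta(\pi)/v^*\big)\,g^*$.*

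The function $R_p$ cannot be lowered at any point.

**PROPOSITION 3.** *Let $N=1$ and let $c$ be the power cost with $p>1$. For every $A\ge1$, there are a demand and an inflow distribution with $r_{\max}/r_{\min}=A$ such that releasing nothing is cycle-optimal for every $K$, and its price tends to $R_p(A)$ as $K\to\infty$.*

The extremal distribution is exponential for $A=1$. For $A>1$, it has an atom at zero, which CGR exclude.

### 3.2. Managing a large system

For large systems with demand near the mean inflow, the dependence on $A$ disappears.

**Assumption 2.** The distribution of $\Gamma$ is atomless, has unbounded support, and satisfies $\bar r:=\sup_{y\ge0}r(y)<\infty$.

Finite gamma mixtures, the family fitted by CGR, satisfy this assumption.

A *critical sequence* is a sequence of systems with $K\to\infty$ and $D\to\mu$. Along it, we fix $N$, the shares $a_i$, the proportions $K_i/K$, and an inflow distribution satisfying Assumption 2. Cycle policies along the sequence are *asymptotically cycle-optimal* if $v(\pi)/v^*\to1$. We suppress the sequence index.

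**LEMMA 2.** *Along a critical sequence with the power cost and $p>1$, the quantities $g^*$, $v^*$ and $k^*$ are eventually positive. Asymptotically cycle-optimal policies satisfy $v(\pi)/W(\pi)=(1+o(1))k^*$.*

Intuitively, all cheap balanced policies spill nearly the same amount per cycle. Minimizing cost per cycle then amounts to minimizing cost per unit of spill. This leads to our main result.

**PROPOSITION 4.** *Consider asymptotically cycle-optimal policies along a critical sequence with the power cost and $p>1$.*

*(i) The price satisfies $\limsup g(\pi)/g^*\le (p/(p-1))^p$.*

*(ii) For any sequence of demands $D>\mu$ tending to $\mu$, the price converges to $(p/(p-1))^p$ provided $K$ grows fast enough.*

The constant is $4$ for quadratic costs and $27/8$ for cubic costs. It diverges as $p\downarrow1$, and linear costs indeed admit no guarantee.

**PROPOSITION 5.** *Let $c(X)=\varphi(D-X)$, where $\varphi:\mathbb R_+\to\mathbb R_+$ is a fixed convex function with $\varphi(u)=\kappa u$ on $[0,u_1]$ for some $\kappa,u_1>0$. Along a critical sequence in which $D>\mu$ and $K$ grows fast enough, the price of asymptotically cycle-optimal policies tends to infinity.*

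As an example, take one reservoir with exponential inflows, $c(X)=D-X$ and $D>\mu$. Every cycle spills $\mu$ on average, so conservation of water gives $v(\pi)=\mu+(D-\mu)T(\pi)$. The cycle objective then minimizes only the cycle length, and the optimal policy never releases any water.

### 3.3. Quadratic shortage costs

Let $\sigma^2$ be the variance of $\Gamma$. For $b\in\mathbb R$ and $\gamma<b^2+\pi^2$, define
$$\Lambda(\gamma)=2b+2\sqrt{\gamma-b^2}\,\cot\sqrt{\gamma-b^2},$$
using the analytic continuation for $\gamma\le b^2$. This function decreases from $+\infty$ to $-\infty$, and $\Lambda(0)=2b+2b\coth b>0$. It therefore has a unique zero $\gamma_b>0$. Also define
$$G_b=\frac{2b^2(e^{2b}-1)}{\sinh 2b-2b}\quad(b\ne0),\qquad G_0=3 .$$

**PROPOSITION 6.** *Consider a critical sequence with $c(X)=(D-X)^2$ and $D=\mu+b\sigma^2/K$ for a fixed $b\in\mathbb R$. Asymptotically cycle-optimal policies satisfy*
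$$\frac{K^2g(\pi)}{\sigma^4}\to G_b,\qquad\text{while}\qquad \frac{K^2g^*}{\sigma^4}\to\gamma_b .$$
*In particular, if $D=\mu$, the price tends to $12/\pi^2$.*

| $b$ | $-1$ | $0$ | $1$ | $2$ | $5$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $G_b/\gamma_b$ | 1.06 | 1.22 | 1.54 | 1.99 | 3.12 | 3.70 | 4 |

**Table 1** Limiting price under quadratic shortage costs.

Thus, when demand equals the mean inflow, the cycle objective raises the yearly cost of a large system by about 22%. The price approaches $4$ as the scaled excess demand grows.

## 4. Case Study Revisited: Sacramento River Basin

Both cost functions in the case study of CGR are linear in small shortages, as in Proposition 5. In their back-test for 2006–2019, the robust policy completes eight cycles at an average cost of 15.80, in units of 100 million dollars. The policy used in practice completes one cycle at a cost of 26.18. This is the reported saving of 40% per cycle.

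The eight cycles together, however, cost 126.4. That is about 4.8 times the cost of the policy used in practice over the same period. Robustness explains only a small part of the difference, since the six cycles of their nominal policy cost 105.7 in total. These figures come from one sample path, so they illustrate Proposition 5 without testing it.

Neglecting evaporation, Trinity Lake is the slowest-filling reservoir, with $a_I\approx0.156$. Even with quadratic costs, the constant in Proposition 2 would therefore exceed 600, so that bound is only qualitative for this basin. The asymptotic constants in Propositions 4 and 6 do not depend on the inflow shares.

## 5. Conclusion

Whether the cycle objective protects long-run performance depends on the curvature of the shortage cost. With $p$-th power costs, large systems with demand near the mean inflow lose asymptotically at most Hardy's constant, and this loss is attained. With linear costs, the loss can be arbitrarily large. Costs per cycle should therefore be reported together with costs per year.

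We have not determined the best dependence on $a_I$ in Proposition 2 when $N\ge2$. Our results also leave open net inflows that are not proportional, and long-run costs evaluated under worst-case distributions.

## References

Ata, B., J. M. Harrison, L. A. Shepp. 2005. Drift rate control of a Brownian processing system. *Annals of Applied Probability* **15**(2) 1145–1160.

Bather, J. A. 1968. A diffusion model for the control of a dam. *Journal of Applied Probability* **5**(1) 55–71.

Caro, F., M. Glanzer, K. Rajaram. Sustainable management of a water reservoir system facing climate uncertainty. Working paper, UCLA and University of Mannheim.

Dinkelbach, W. 1967. On nonlinear fractional programming. *Management Science* **13**(7) 492–498.

Evans, M. P., S. H. Tindemans, D. Angeli. 2018. A graphical measure of aggregate flexibility for energy-constrained distributed resources. arXiv:1805.09315.

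Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Hardy, G. H., J. E. Littlewood, G. Pólya. 1952. *Inequalities*, 2nd ed. Cambridge University Press.

Lund, J. R., J. Guzman. 1999. Derived operating rules for reservoirs in series or in parallel. *Journal of Water Resources Planning and Management* **125**(3) 143–153.

Muckenhoupt, B. 1972. Hardy's inequality with weights. *Studia Mathematica* **44** 31–38.

Stidham, S., R. R. Weber. 1989. Monotonic and insensitive optimal policies for control of queues with undiscounted costs. *Operations Research* **37**(4) 611–625.

## EC.0. Additional notation for the EC

Write $|y|=\sum_iy_i$, $u_t=D-X_t$ and $\delta=D-\mu$. For a cycle policy, let $\langle f\rangle=T^{-1}\mathbb E\sum_{t<\tau}f_t$. By the renewal-reward theorem, this equals $\lim_n n^{-1}\mathbb E\sum_{t<n}f_t$. Along a critical sequence, constants $C$ and error terms are uniform over policies.

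Conservation of water gives
$$\sum_{t<n}s_{t,i}=\sum_{t<n}(a_i\Gamma_t-x_{t,i})+d_{n,i},\qquad\text{hence}\qquad\langle s\rangle=\langle u\rangle-\delta. \tag{EC.1}$$

Let $\Omega(\pi)=\mathbb E\omega_{\tau-1}=T\langle\omega\rangle$. Given the past and $x_t$, the mean of $\omega_t$ is $r(m_t)$ times the probability of a refill. Each cycle contains exactly one refill, so
$$r_{\min}\le\Omega(\pi)\le r_{\max}. \tag{EC.2}$$

Under Assumption 2, integrating $\mathbb E(\Gamma-y)^+\le\bar r\,\mathbb P(\Gamma\ge y)$ yields, for $y\ge0$,
$$\mathbb E(\Gamma-y)^+\le\mu e^{-y/\bar r},\qquad \mathbb E\big[((\Gamma-y)^+)^2\big]\le2\bar r\,\mathbb E(\Gamma-y)^+. \tag{EC.3}$$
Thus $\Gamma$ has an exponential moment, $\mathbb E\omega_{\tau-1}^2\le2\bar r^2$, and $\langle s^2\rangle\le2N\bar r\langle s\rangle$.

Let $Z_t=K-|d_t|$ be the usable storage, and let $\Delta_t=\Gamma_t-X_t$. Then $\Delta_t$ has conditional mean $u_t-\delta$ and conditional variance $\sigma^2$. Since $Z_t+\Delta_t=Z_{t+1}+s_t$ and $Z_0=Z_\tau$, each test function $\psi$ used below satisfies
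$$\langle\psi(Z_t+\Delta_t)-\psi(Z_t)\rangle=\langle\psi(Z_{t+1}+s_t)-\psi(Z_{t+1})\rangle. \tag{EC.4}$$

We use two facts from Feller (1971, Chapter XII). A nondegenerate random walk with mean zero becomes positive almost surely. A walk with positive mean reaches any given level in finite expected time.

Under Assumption 2, let $\nu$ be the first $t\ge1$ with $\sum_{j<t}(\Gamma_j-\mu)\ge0$. Let $\chi\in(0,\bar r]$ be the mean of this sum at time $\nu$. For a given policy, let $J_t=\sum_{j<t}\Delta_j$, and let $\nu'$ be the first $t\ge1$ with $J_t\ge0$. By (EC.1),
$$\nu'\le\tau,\qquad J_{\nu'}\le\sum\nolimits_{t<\tau}s_t. \tag{EC.5}$$

## EC.1. Auxiliary results

**LEMMA EC.1.** *Let $f_t$ be a fixed function of $(d_t,x_t,\Gamma_t)$ with $|f_t|\le C(1+\Gamma_t)$. If $\langle f\rangle\ge0$ for every cycle policy, then $\liminf_n n^{-1}\mathbb E\sum_{t<n}f_t\ge0$ for every policy. The same holds with both classes restricted to balanced policies.*

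**LEMMA EC.2.** *Let $z\ge1$ and $\rho\in[0,1]$. If $(\lambda+(1-\lambda)\rho)^p\ge\lambda/z$ for all $\lambda\in[0,1]$, then $\rho>0$ and $\rho^{-p}\le R_p(z)$.*

**LEMMA EC.3.** *Fix $\bar x\in[0,\mu)$ with $\bar x\le D$. Release $X_t=\min\{\bar x,L_{\min}-|d_t|\}$ in the proportions $a_i$. Then $\langle\mathbf 1\{X<\bar x\}\rangle\to0$ as $L_{\min}\to\infty$. Consequently, for fixed $D$, we have $g\to c(\bar x)$ and $v/W\to c(\bar x)/(\mu-\bar x)$.*

**LEMMA EC.4.** *Along a critical sequence, there are $\varepsilon,\eta,C>0$ such that, eventually, every balanced cycle policy satisfies*
$$\langle s-\omega\rangle\le Ce^{-\eta L_{\min}}+C\langle\mathbf 1\{u>\varepsilon,\ X<Z\}\rangle .$$

## EC.2. Proofs

*Proof of Lemma EC.1.* Conditionally on the history at the start of a cycle, any policy acts as some cycle policy until the next refill. The sum of $f_t$ over all cycles that start before time $n$ therefore has nonnegative expectation. The last of these cycles extends beyond $n$ by at most $1/\mathbb P(\Gamma>L_{\max})$ years in expectation. Removing these years changes the expectation by at most $C(1+\mu)/\mathbb P(\Gamma>L_{\max})$. The argument is the same within the class of balanced policies. □

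*Proof of Lemma EC.2.* Small values of $\lambda$ exclude $\rho=0$. If $\rho\ge1/p'$, then $\rho^{-p}\le H_p\le R_p(z)$. Otherwise take $\lambda=\rho/((p-1)(1-\rho))<1$. Then $\lambda+(1-\lambda)\rho=p'\rho$, and the hypothesis becomes $p(1-\rho)(p'\rho)^{p-1}\ge1/z$. Now use (1). □

*Proof of Lemma EC.3.* All depths remain equal. The cycle ends no later than the first time $\bar\nu\ge1$ at which the walk with steps $\Gamma_t-\bar x$ is nonnegative, and $\mathbb E\bar\nu<\infty$. A release below $\bar x$ requires $\bar\nu\bar x>L_{\min}$. Hence
$$\langle\mathbf 1\{X<\bar x\}\rangle\le\mathbb E\big[\bar\nu\,\mathbf 1\{\bar\nu\bar x>L_{\min}\}\big]\to0 .$$
The remaining claims follow from $\langle s\rangle=\mu-\langle X\rangle$. □

*Proof of Lemma EC.4.* For $N=1$ we have $s=\omega$, so assume $N\ge2$. Let $\ell_t$ be the smallest depth, and call year $t$ *uneven* if $\ell_t<m_t$. In uneven years $s_t-\omega_t\le(\Gamma_t-\ell_t)^+$, and in all other years $s_t=\omega_t$. Put $V_t=e^{-\eta\ell_t}\mathbf 1\{\ell_t<m_t\}$. For $\eta\le1/\bar r$, (EC.3) gives $\langle s-\omega\rangle\le\mu\langle V\rangle$.

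Suppose year $t$ is uneven and $\ell_t<L_{\min}$. The balancing level $h$ satisfies $\min\{L_{\min},h\}\le\ell_t$. Hence $h\le\ell_t$, and the depths are $\max\{d_{t,i}/a_i,h\}$. The numbers $d_{t,i}/a_i$ cannot all be equal, so year $t-1$ belongs to the same cycle and was uneven.

A reservoir of largest depth releases nothing in year $t$. Every other reservoir releases at most $a_i\big(\ell_t-(\ell_{t-1}-\Gamma_{t-1})^+\big)$. With $a_{\min}=\min_ia_i$, this gives
$$\ell_t\ge\ell_{t-1}-\Gamma_{t-1}+X_t/(1-a_{\min}).$$

Choose $\varepsilon$ so that $\mu':=(\mu-2\varepsilon)/(1-a_{\min})>\mu$. Then choose $\eta\le1/\bar r$ so that $\beta:=\mathbb Ee^{\eta(\Gamma-\mu')}<1$. Once $D\ge\mu-\varepsilon$, we obtain, with $V_{-1}=0$,
$$V_t\le e^{-\eta L_{\min}}+\mathbf 1\{u_t>\varepsilon,\ X_t<Z_t\}+V_{t-1}e^{\eta(\Gamma_{t-1}-\mu')}.$$
Here we used that $\ell_t<L_{\min}$ implies $X_t<Z_t$. The last term has cycle average at most $\beta\langle V\rangle$. Solving for $\langle V\rangle$ proves the lemma. □

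*Proof of Proposition 1.* Run $\pi$ and another cycle policy $\pi'$ on the same inflows, and put $x^\lambda_t=\lambda x_t+(1-\lambda)x'_t$ for $\lambda\in[0,1]$. By convexity of the positive part and induction, $d^\lambda_t\le\lambda d_t+(1-\lambda)d'_t$. Hence $x^\lambda$ is a feasible policy.

By $p$-convexity and Minkowski's inequality,
$$\limsup_n\frac1n\mathbb E\sum_{t<n}c(X^\lambda_t)\le\big(\lambda g(\pi)^{1/p}+(1-\lambda)g(\pi')^{1/p}\big)^p. \tag{EC.6}$$
By (EC.1), for every $i$,
$$\sum_{t<n}s^\lambda_{t,i}\ge\lambda\sum_{t<n}s_{t,i}-K_i. \tag{EC.7}$$

Apply Lemma EC.1 to $f=c(X)-k^*s$. With (EC.7), it shows that the left side of (EC.6) is at least
$$\lambda k^*W(\pi)/T(\pi)=\lambda g(\pi)/z,\qquad z:=v(\pi)/(k^*W(\pi)).$$
Let $g(\pi')\to g^*$, divide by $g(\pi)>0$, and apply Lemma EC.2 with $\rho=(g^*/g(\pi))^{1/p}$. □

*Proof of Lemma 1.* For $z\ge0$, define
$$\Phi_y(z)=\sum_i(y_i-a_iz)^+,\qquad F(z)=a_Iz+\sum_{i\notin I}\min\{K_i,a_iz\}.$$
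The function $F$ is $1$-Lipschitz. Inflow acts by $\Phi_{d_{t+1}}(z)=\Phi_{y_t}(z+\Gamma_t)$. Every feasible release from $d$ to $y$ satisfies
$$\Phi_y(z)\ge\max\{\Phi_d(z),\ |y|-F(z)\}. \tag{EC.8}$$
A balanced release with level $h$ gives equality, since $\Phi_y(z)$ equals the first term for $z\ge h$ and the second for $z\le h$.

Mark the balanced system by tildes, and suppose $\Phi_{\tilde d_t}\le\Phi_{d_t}$. Then $|\tilde d_t|+X_t\le K$, so a balancing level exists by continuity. By (EC.8), the ordering persists at time $t+1$. This proves feasibility.

Write $\Gamma_{j:t}=\Gamma_j+\dots+\Gamma_{t-1}$. Iterating the equality in (EC.8) gives
$$\Phi_{\tilde y_t}(z)=\Big(\max_{j\le t}\big\{|\tilde y_j|-F(\Gamma_{j:t}+z)\big\}\Big)^+ .$$
The positive part can be dropped for $z<\tilde m_t$, where the left side is positive. It can also be dropped at $z=\tilde m_t$: use continuity if $\tilde m_t>0$, and take $j=t$ if $\tilde m_t=0$.

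Take $z=\min\{\Gamma_t,\tilde m_t\}=\Gamma_t-\tilde\omega_t$. The left side is then $|\tilde d_{t+1}|$, so for some $j\le t$,
$$|\tilde d_{t+1}|\le|\tilde y_j|-F(\Gamma_{j:t+1})+\tilde\omega_t .$$
In the original system, the empty space of a reservoir $i\notin I$ can fall by at most $\min\{K_i,a_i\Gamma_{j:t+1}\}$ over the same period. Using conservation of water for $i\in I$, we get
$$|d_{t+1}|\ge|y_j|-F(\Gamma_{j:t+1})+\sum_{k=j}^t\sum_{i\in I}s_{k,i}.$$
Subtract the two inequalities and use $|y_j|-|\tilde y_j|=|d_j|-|\tilde d_j|$. Since overshoots are nonnegative, strong induction yields
$$|d_n|-|\tilde d_n|\ge\sum_{k<n}\Big(\sum_{i\in I}s_{k,i}-\tilde\omega_k\Big).$$
The left side is at most $K$. □

*Proof of Proposition 2.* Assume $v(\pi)>0$, as the claim is otherwise trivial. Construct $x^\lambda$ as in the proof of Proposition 1, and release its totals in a balanced way. The resulting policy is nonanticipative and still satisfies (EC.6). By Lemma 1, (EC.7) and $s_{t,i}\ge a_i\omega_t$, its overshoots satisfy
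$$\sum_{t<n}\tilde\omega_t\ge\lambda a_I\sum_{t<n}\omega_t-2K .$$
By (EC.2), Lemma EC.1 applies to $f=c(X)-(v^*/r_{\max})\omega$. The left side of (EC.6) is therefore at least
$$\frac{v^*}{r_{\max}}\cdot\frac{\lambda a_Ir_{\min}}{T(\pi)}\ge\frac{\lambda g(\pi)}{AB}.$$
Conclude with Lemma EC.2 as before. □

*Proof of Corollary 1.* Take $B=v_\theta(\pi)/v^*$ in Proposition 2. □

*Proof of Proposition 3.* With probability $1/A$, let $\Gamma$ be exponential with mean $A$, and otherwise let $\Gamma=0$. Then $\mu=r(0)=1$ and $r(y)=A$ for $y>0$. Let $\rho=R_p(A)^{-1/p}$ and $D=1/(1-\rho)$, so that $\delta=\rho D$.

If $X_0=0$, the cycle lasts one year and costs $D^p$. If $X_0>0$, then $m_t>0$ throughout the cycle, so the expected spill is $A$. The tangent to $u^p$ at $p'\delta$ gives $u^p\ge p(p'\delta)^{p-1}(u-\delta)$. By (EC.1) and (1), the expected cycle cost is then at least
$$Ap(p'\delta)^{p-1}=Ap(1-\rho)(p'\rho)^{p-1}D^p=D^p .$$
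Thus releasing nothing is cycle-optimal, with yearly cost $D^p$.

Lemma EC.3 with $\bar x\uparrow\mu$ gives $\limsup_Kg^*\le\delta^p$. The lower limit of the price is therefore at least $(D/\delta)^p=R_p(A)$. Proposition 2 gives the matching upper bound. □

*Proof of Lemma 2.*

*Step 1: $k^*>0$ and $k^*\to0$.* Choose $\varepsilon_0>0$ with $\mathbb P(\Gamma<\mu-2\varepsilon_0)>0$. If $D>\mu-\varepsilon_0$, any run of more than $2K/\varepsilon_0$ such years forces a total shortage of at least $K$ under every policy. Hence $g^*>0$. Moreover, $v^*\ge g^*$ and $k^*\ge g^*/\mu$. Lemma EC.3 gives $\limsup k^*\le(\mu-\bar x)^{p-1}$ for every $\bar x\in[0,\mu)$, so $k^*\to0$.

*Step 2: balanced policies suffice.* Let $k'$ be the infimum of $v/W$ over balanced cycle policies. Balancing the releases of any cycle policy preserves its costs and, by (EC.1), its long-run spill. The balanced version of Lemma EC.1, with $f=c(X)-k's$, shows that $k^*\ge k'$. We can therefore choose balanced cycle policies $\pi'$ with $v(\pi')/W(\pi')=(1+o(1))k^*$.

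*Step 3: nearly all spill under $\pi'$ is overshoot.* Apply (EC.4) with $\psi(z)=z^2$. Since $\delta\le\langle u\rangle$,
$$\sigma^2-2K\langle u\rangle\le(2K+2N\bar r)\langle s\rangle .$$
By Jensen's inequality, $\langle u^p\rangle+\langle s\rangle\ge K^{-p}/C$. Under $\pi'$ we have $\langle u^p\rangle=o(\langle s\rangle)$. As $L_{\min}$ is a fixed multiple of $K$, it follows that $e^{-\eta L_{\min}}=o(\langle s\rangle)$.

Lemma EC.4 and $\mathbf 1\{u>\varepsilon\}\le u^p/\varepsilon^p$ now give $W(\pi')=(1+o(1))\Omega(\pi')$. In particular, $W(\pi')$ is bounded, and $v(\pi')\to0$.

*Step 4: the spill per cycle.* Consider any cycle policies with $v\to0$. Then $\max_{t<\tau}u_t\to0$ in probability. For $t\le\min\{\tau,\nu\}$,
$$\Big|J_t-\sum_{j<t}(\Gamma_j-\mu)\Big|\le\nu\Big(|\delta|+\max_{j<\tau}u_j\Big).$$
The centered walk almost surely avoids zero at times $t\ge1$. Together with $\nu'\le\tau$, this shows that $\mathbb P(\nu'=\nu)\to1$ and that $J_{\nu'}\to\sum_{j<\nu}(\Gamma_j-\mu)$ in probability. By (EC.5) and Fatou's lemma, $\liminf W\ge\chi$.

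If the policies are balanced, all depths remain equal before time $\nu$ on the event $\nu D<L_{\min}$. Thus, with probability tending to one, $\tau=\nu'$ and $\omega_{\tau-1}=J_{\nu'}$. The bound $\mathbb E\omega_{\tau-1}^2\le2\bar r^2$ then gives $\Omega\to\chi$.

*Step 5: conclusion.* Steps 2–4 give $v^*\le v(\pi')=(1+o(1))k^*\chi$. Asymptotically cycle-optimal policies therefore have $v(\pi)\to0$, and hence $W(\pi)\ge\chi-o(1)$. It follows that $v(\pi)/W(\pi)\le(1+o(1))k^*$. The ratio is at least $k^*$ by definition. □

*Proof of Proposition 4.* Part (i) follows from Proposition 1, Lemma 2 and the continuity of $R_p$ at $1$.

For (ii), the function $w^p/(w-1)$ on $(1,\infty)$ diverges at both ends and has its unique minimum $\iota$ at $w=p'$. For each sufficiently small $\delta>0$, apply Lemma EC.3 with $\bar x$ close to $\mu$, and again with $\bar x=D-p'\delta$. If $K$ grows fast enough, this gives
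$$g^*\le(1+o(1))\delta^p,\qquad k^*\le(1+o(1))\,\iota\,\delta^{p-1}.$$

Under $\pi$, write $\langle u\rangle=w\delta$. Then $w>1$ by (EC.1), and Jensen's inequality gives
$$\frac{v(\pi)}{W(\pi)}=\frac{\langle u^p\rangle}{\langle u\rangle-\delta}\ge\delta^{p-1}\frac{w^p}{w-1}.$$
Lemma 2 forces $w\to p'$. Hence $g(\pi)\ge(w\delta)^p\ge(H_p-o(1))g^*$, and part (i) completes the proof. □

*Proof of Proposition 5.* We may assume $\kappa=1$, $u_1\le\mu$ and $\delta\le u_1/2$. Put $\varphi_+(u)=\varphi(u)-u\ge0$. By (EC.1), every cycle policy satisfies
$$v=W+\delta T+\mathbb E\sum\nolimits_{t<\tau}\varphi_+(u_t). \tag{EC.9}$$

Fix an integer $M\ge0$. Define a cycle policy $\pi'$ that always releases in the proportions $a_i$. For the first $M$ years, it copies the totals of a simulation of $\pi$. Afterwards, it releases $\min\{D-u_1,L_{\min}-|d_t|\}$. This policy is feasible for large $K$.

If $\nu'\le M$, then $\pi'$ refills at time $\nu'$. By (EC.5), it spills no more than $\pi$. If $\nu'>M$, its conditional expected spill is at most $\bar r$. In either case, its $\varphi_+$-costs in the first $M$ years are at most those of $\pi$.

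After year $M$, the remaining duration is at most the time $\nu_M\ge1$ that a walk with steps $\Gamma_t-\mu+u_1/2$ needs to reach $2M\mu$. This time is integrable, and its law does not depend on $D$ or $K$. Thus $\delta T(\pi')\to0$. Further $\varphi_+$-costs arise only if $2\mu(M+\nu_M)>L_{\min}$, so their expectation tends to zero. By (EC.9),
$$v^*\le v(\pi')\le v(\pi)-\delta T(\pi)+\bar r\,\mathbb P(\nu'>M)+o(1).$$

For $M=0$, the same construction gives $v^*\le\bar r+o(1)$, so $v(\pi)-v^*\to0$. Since $X_t\le D\to\mu$ and inflows are atomless, $\limsup\mathbb P(\nu'>M)\le\mathbb P(\nu>M)$. Letting $M\to\infty$ shows that $\delta T(\pi)\to0$.

The spill in the first year gives $v(\pi)\ge W(\pi)\ge\mathbb E(\Gamma-2\mu)^+>0$. Therefore $g(\pi)/\delta=v(\pi)/(\delta T(\pi))\to\infty$. On the other hand, (EC.1) and Lemma EC.3 with $\bar x=\mu-\delta/2$ give $\delta\le g^*\le2\delta$ if $K$ grows fast enough. □

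*Proof of Proposition 6.* For a cycle policy, put $\hat g=K^2\langle u^2\rangle/\sigma^4$ and $\hat s=K\langle s\rangle/\sigma^2$. By (EC.1),
$$0\le\hat s\le\sqrt{\hat g}+|b|. \tag{EC.10}$$

*Step 1: a test function.* Fix $\gamma<\gamma_b$ and let
$$w(x)=b+\sqrt{\gamma-b^2}\,\cot\big(x\sqrt{\gamma-b^2}\big).$$
This function is decreasing, has $2w(1)=\Lambda(\gamma)>0$, and satisfies $w'+w^2-2bw+\gamma=0$. Also, $w(x)-1/x$ is smooth at zero. Keep $w$ unchanged up to a point slightly beyond $1$, and extend it smoothly so that it is positive, nonincreasing and eventually constant.

Let $M=K^{1/4}$, $U(z)=\sigma^2w((z+M)/K)/K$ and $\zeta=z+M$. For large $K$ and $0\le z\le K$,
$$\sigma^2U'+U^2-2\delta U+\gamma\sigma^4/K^2=0,\qquad U=\sigma^2/\zeta+O(1/K),\qquad 1/C\le\zeta U\le C.$$
Moreover, $|U'|\le C\zeta^{-2}$ and $|U''|\le C\zeta^{-3}$ for all $z\ge0$. Constants here may depend on $\gamma$.

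*Step 2: a lower bound for every policy.* Take $\psi'=-2U$, and evaluate $U$ and $\zeta$ at $Z_t$. Since $\Delta_t\ge-D$ and third moments are bounded, Taylor's formula shows that $\psi(Z_t+\Delta_t)-\psi(Z_t)$ has conditional mean
$$-2U(u-\delta)-U'\big(\sigma^2+(u-\delta)^2\big)+O(\zeta^{-3}).$$
Adding $u^2$ and using Step 1 gives
$$(u-U)^2+\gamma\sigma^4/K^2+O(M^{-1})\big(u^2+(u-U)^2+K^{-2}\big),$$
where we used $\zeta^{-3}\le CU^2/M$ and $U^2\le2u^2+2(u-U)^2$.

Because $\psi$ is convex, the right side of (EC.4) is at most
$$\langle\psi(K+s)-\psi(K)\rangle=-2U(K)\langle s\rangle+O(K^{-2})\langle s\rangle .$$
Write $\hat e=K^2\langle(u-U)^2\rangle/\sigma^4$. After scaling and using (EC.10), we obtain
$$\hat g-\Lambda(\gamma)\hat s\ \ge\ \gamma+\hat e+o(1)(1+\hat g+\hat e). \tag{EC.11}$$
In particular, $\hat g-\Lambda(\gamma)\hat s\ge\gamma-o(1)$ whenever $\hat g$ is bounded.

*Step 3: a policy attaining the bound.* Let $\pi^\gamma$ be the balanced policy with $X=\min\{D-U(Z),Z\}$. It is feasible for large $K$, because $0<U\le C/M$. For large $K$, it has $u>\varepsilon$ only when $X=Z$. By Lemma EC.4, $\langle s-\omega\rangle$ is therefore exponentially small in $K$.

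In a year with a refill, $Z_{t+1}=K$, and in any other year, $\omega_t=0$. For test functions with uniformly bounded derivative, the right side of (EC.4) thus equals $\langle\psi(K+s)-\psi(K)\rangle$ up to an exponentially small error. Hence (EC.11) holds with equality for $\pi^\gamma$.

To bound $\hat e$, put $e=u-U\in[0,D]$. This vanishes unless $Z<D$, in which case $\zeta\le2M$. Now take $\psi(z)=(z+M)^{-1/2}$. The conditional mean increment is
$$-\tfrac12\zeta^{-3/2}(U+e-\delta)+\tfrac38\zeta^{-5/2}\big(\sigma^2+(U+e-\delta)^2\big)+O(\zeta^{-7/2}).$$
We have $U-\delta\ge\sigma^2/\zeta-C/K$ and $(U+e-\delta)^2\le2De+C\zeta^{-2}$. For large $K$, the increment is therefore at most
$$-\tfrac14\zeta^{-3/2}e-\tfrac1{16}\sigma^2\zeta^{-5/2}+C\zeta^{-3/2}/K\ \le\ -\tfrac14\zeta^{-3/2}e+C'K^{-5/2}.$$
The right side of (EC.4) is at least $-CK^{-5/2}(1+\hat s)$. It follows that $\langle e\rangle\le CM^{3/2}K^{-5/2}(1+\hat s)$, and so $\hat e\le CK^{-1/8}(1+\hat s)$.

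Equality in (EC.11), together with (EC.10), now shows that $\hat g$ is bounded and that
$$\hat g=\Lambda(\gamma)\hat s+\gamma+o(1)\qquad\text{under }\pi^\gamma. \tag{EC.12}$$

*Step 4: the optimal yearly cost.* By (EC.10) and (EC.12), the upper limit of $\hat s$ under $\pi^\gamma$ is bounded uniformly over $\gamma\in[0,\gamma_b)$. As $\gamma\uparrow\gamma_b$, we have $\Lambda(\gamma)\downarrow0$. Hence $\limsup K^2g^*/\sigma^4\le\gamma_b$. Conversely, Step 2 gives $\liminf K^2g^*/\sigma^4\ge\gamma$ for every $\gamma<\gamma_b$.

*Step 5: the yearly cost of cycle-optimal policies.* Under $\pi^0$, we have $\Lambda(0)\hat s=\hat g+o(1)\ge\gamma_b-o(1)$, so $\hat g/\hat s\to\Lambda(0)$. Since $v/W=\sigma^2\hat g/(K\hat s)$, Lemma 2 implies that asymptotically cycle-optimal policies satisfy $\hat g\le(\Lambda(0)+o(1))\hat s$. By (EC.10), their pairs $(\hat g,\hat s)$ are bounded.

Any limit point $(g_\infty,s_\infty)$ satisfies $g_\infty\le\Lambda(0)s_\infty$. By Step 2, it also satisfies
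$$g_\infty-\Lambda(\gamma)s_\infty-\gamma\ge0\qquad\text{for all }\gamma<\gamma_b .$$
The left side thus attains its minimum, zero, at the interior point $\gamma=0$. Differentiating gives $s_\infty=-1/\Lambda'(0)$, and hence $g_\infty=-\Lambda(0)/\Lambda'(0)$. Finally,
$$\Lambda(0)=\frac{2be^b}{\sinh b},\qquad\Lambda'(0)=-\frac{\sinh2b-2b}{2b\sinh^2b},$$
with values $2$ and $-2/3$ at $b=0$. Therefore $g_\infty=G_b$. For $b=0$, we have $\gamma_0=\pi^2/4$ and $G_0=3$, so the price tends to $12/\pi^2$. □
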